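\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Symmetrization for high dimensional means\\ under coordinate-wise independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dependence conditions for a high dimensional time series are sometimes placed on one or two coordinates at a time. We ask what they imply for the maximum of $p$ sample means in the most favorable case, where any $k$ coordinates form an independent sequence. Nemirovski's inequality already holds for $k=1$, with asymptotically the usual constant. The symmetrization inequality behind it breaks down, and we find the order of its best constant for all $p$ and $k$. The order is $\sqrt{\ln p}$ if $k=1$ and $\sqrt{\ln p/\ln (k\ln p)}$ if $2\le k\le p$. Thus the constant is bounded exactly when $k$ is at least a fixed power of $p$. Gaussian approximation is no substitute: its Kolmogorov error can tend to one, at any sample size, even when every $(\ln p)^{c}$ coordinates form an iid Gaussian sequence.
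\end{abstract}

\section{Introduction}

We study the largest of the sample means $\bar{x}_{i,n}:=n^{-1}\sum_{t=1}^{n}x_{i,t}$ of zero mean random vectors $x_{t}=[x_{i,t}]_{i=1}^{p}$, when serial dependence is restricted only for a few coordinates at a time. We suppose that any $k$ of the $p$ coordinates form an independent sequence, and we determine the order of the best constant in the symmetrization inequality. No tail condition and no relation between $n$ and $p$ is imposed.

Let $\{\varepsilon_{t}\}$ be iid Rademacher variables independent of the sample. If the vectors $x_{t}$ are independent, then for $q\ge 1$
\begin{equation}
\Big\Vert \max_{i}|\bar{x}_{i,n}|\Big\Vert_{q}\le 2\Big\Vert \max_{i}\Big|\frac{1}{n}\sum_{t=1}^{n}\varepsilon_{t}x_{i,t}\Big|\Big\Vert_{q}.  \label{sym}
\end{equation}
A conditional use of Hoeffding's inequality turns this into the bound of Nemirovski (2000): for $p\ge e^{q-1}$,
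\begin{equation}
\E\max_{i}|\bar{x}_{i,n}|^{q}\le \Big(\frac{8\ln (2p)}{n}\Big)^{q/2}\E\Big(\max_{i}\frac{1}{n}\sum_{t=1}^{n}x_{i,t}^{2}\Big)^{q/2}.  \label{nem}
\end{equation}
See B\"uhlmann and van de Geer (2011, Chapter 14) and D\"umbgen et al.\ (2010).

Hill (2025a) seeks a version of (\ref{nem}) for dependent data. He uses block multipliers, and replaces (\ref{sym}) with a Gaussian approximation; see also Hill (2025b). His mixing examples measure dependence by $\max_{i,j}\alpha_{i,j,n}(m)$, where $\alpha_{i,j,n}(m)$ is the strong mixing coefficient between the past of coordinate $i$ and the future of coordinate $j$. Such a condition is attractive when $p\gg n$ because it concerns only bivariate series. The maximum, however, involves all coordinates at once. How many of them must be controlled jointly for (\ref{sym}), (\ref{nem}) or the Gaussian approximation to hold? We have not found this question in the literature, even for the case where the coefficients vanish.

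The three statements behave differently. Inequality (\ref{nem}) needs only $k=1$. Our main result is that the constant $2$ in (\ref{sym}) must be replaced by one of exact order
\begin{equation}
\Lambda (p,1):=\sqrt{\ln p},\qquad \Lambda (p,k):=\sqrt{\frac{\ln p}{\ln (k\ln p)}}\quad \text{for }2\le k\le p.  \label{Lam}
\end{equation}
Passing from single coordinates to pairs gains a factor $\sqrt{\ln \ln p}$. Nothing more is gained until $k$ exceeds every power of $\ln p$, and the constant is bounded if and only if $\ln k/\ln p$ stays away from zero. Finally, the Gaussian approximation can fail completely for $k$ as large as a power of $\ln p$.

Gaussian approximations for maxima rest on conditions for the whole vector, such as independence (Chernozhukov et al.\ 2013, 2026), joint mixing, or a common innovation sequence (Chang et al.\ 2024). The work closest to ours in spirit concerns limited independence. Linial and Nisan (1990) show that the probability of a union of $p$ arbitrary events is approximately determined by their $k$-fold intersections only when $k$ reaches the order $\sqrt{p}$. For events defined by sums of independent variables, we find that any power of $p$ determines the size of the maximum up to constants and a square function term. Benjamini et al.\ (2012) study extremal $k$-wise independent laws through moment problems. From Bazzi (2009) and Razborov (2009) we borrow the idea of squaring a low degree approximation to get a pointwise bound. See Klivans et al.\ (2026) for such bounds for intersections of $p$ halfspaces, with degree polynomial in $p$. What we approximate is the reciprocal of a smoothed count of exceedances, and we use sums of functions of few coordinates in place of polynomials.

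Section \ref{sec:main} states the results. Section \ref{sec:ex} applies them to sample autocovariances and block multipliers, and Section \ref{sec:conc} concludes. The longer proofs are in the appendix.

Throughout, $p\ge 3$, $1\le k\le p$ and $\ell :=\ln p$. The letters $C,c$ denote positive universal constants that may change from line to line, and $\Vert \cdot \Vert_{q}$ is the $\mathcal{L}_{q}$-norm. We view the sample as a $p\times n$ array $x$, with coordinates as rows, and write
\[
S_{i}:=\sum_{t}x_{i,t},\quad V_{i}^{2}:=\sum_{t}x_{i,t}^{2},\quad V:=\max_{i}V_{i},\quad M:=\max_{i}|S_{i}|,\quad M^{\ast}:=\max_{i}\Big|\sum_{t}\varepsilon_{t}x_{i,t}\Big|.
\]
We write $M(z)$, and so on, for the same quantities computed from another array $z$.

\section{Maximal and symmetrization inequalities\label{sec:main}}

For $I\subset \{1,\dots ,p\}$ let $x_{I,t}:=[x_{i,t}]_{i\in I}$.

\begin{assumption}
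\label{A}$\E x_{i,t}=0$ for all $i,t$, and $x_{I,1},\dots ,x_{I,n}$ are independent whenever $|I|\le k$.
\end{assumption}

If $k\ge 2$, then $\alpha_{i,j,n}(m)=0$ for all $i,j$ and $m\ge 1$. We call an array \emph{symmetric} if it satisfies Assumption \ref{A} and $x_{I,t}$ has the law of $-x_{I,t}$ for all $t$ and $|I|\le k$.

The first half of the classical argument is unaffected. If $x'$ is an independent copy of the whole array, then $y:=x-x'$ is symmetric, and the Jensen and Minkowski inequalities give
\begin{equation}
\Vert M(x)\Vert_{q}\le \Vert M(y)\Vert_{q},\quad \Vert M^{\ast}(y)\Vert_{q}\le 2\Vert M^{\ast}(x)\Vert_{q},\quad \Vert V(y)\Vert_{q}\le 2\Vert V(x)\Vert_{q}.  \label{red}
\end{equation}
The second half fails. Any $k$ rows have the same law in $[y_{i,t}]$ and in $[\varepsilon_{t}y_{i,t}]$, but the two maxima need not have the same law.

\subsection{Nemirovski's inequality}

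\begin{proposition}
\label{P1}Under Assumption \ref{A} with $k=1$, inequality (\ref{nem}) holds for every $q\ge 1$ once its right side is multiplied by $\{1+q/(2\ln (2p))\}^{q}$.
\end{proposition}

\begin{remark}
The extra factor tends to one as $p\rightarrow \infty$. The proof is elementary. It uses the observation of Efron (1969) that a self-normalized sum of independent symmetric variables is sub-Gaussian.
\end{remark}

\noindent \textbf{Proof.} Let $x$ be symmetric. Given the absolute values in row $i$, the signs in that row are iid Rademacher. Hence, conditionally and unconditionally,
\begin{equation}
\PP (|S_{i}|>uV_{i})\le 2e^{-u^{2}/2}.  \label{efron}
\end{equation}
Put $\lambda :=\sqrt{2\ln (2p)}$. At $u=\lambda +s$ the bound is at most $e^{-\lambda s}/p$, so
\[
\sum_{i}\E(|S_{i}|-\lambda V_{i})_{+}^{q}\le \Gamma (q+1)\lambda^{-q}\,\E V^{q}\le (q/\lambda )^{q}\,\E V^{q}.
\]
Since $M\le \lambda V+\max_{i}(|S_{i}|-\lambda V_{i})_{+}$, we get $\Vert M\Vert_{q}\le (\lambda +q/\lambda )\Vert V\Vert_{q}$. The general case costs a factor $2$ by (\ref{red}). \hfill $\square$

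\subsection{The symmetrization constant}

Let $\mathcal{K}_{q}(p,k)$ be the least $K$ such that $\Vert M\Vert_{q}\le K\Vert M^{\ast}\Vert_{q}$ for all $n$ and all arrays satisfying Assumption \ref{A}. Thus (\ref{sym}) says that $\mathcal{K}_{q}(p,p)\le 2$. Our main result covers every $k$.

\begin{proposition}
\label{P2}Let $\Lambda$ be given by (\ref{Lam}), and let $q\ge 1$.

\noindent $a.$ $\mathcal{K}_{q}(p,k)\le C\Lambda (p,k)$. Moreover, every symmetric array satisfies
\begin{equation}
\PP \big(M>C\Lambda (p,k)u\big)\le C\,\PP (M^{\ast}>u)\quad \text{for all }u>0.  \label{tail}
\end{equation}
$b.$ $\mathcal{K}_{q}(p,k)\ge cq^{-1/2}\Lambda (p,k)$. This remains true for the class of $\pm 1$-valued arrays in which any $k$ coordinates form an iid sequence.
\end{proposition}

\begin{remark}
For fixed $q$, the order is $\sqrt{\ln p/\ln \ln p}$ whenever $2\le k\le (\ln p)^{A}$ with $A$ fixed. It is $(\ln p)^{(1-a)/2}$ when $\ln k\asymp (\ln p)^{a}$ with $0<a\le 1$, and $a^{-1/2}$ when $k=\lceil p^{a}\rceil$ and $p$ is large.
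\end{remark}

\begin{remark}
Part ($b$) applies to any dependence condition that involves only $k$ coordinates at a time and is met by iid sequences. If $k=p^{o(1)}$, no such condition yields (\ref{sym}) with a constant free of $p$.
\end{remark}

The upper bound is reduced to a comparison at one probability level.

\begin{lemma}
\label{L1}If $x$ is symmetric and $\PP (M^{\ast}>1)\le 1/100$, then $\PP (M>C\Lambda (p,k))\le 1/2$.
\end{lemma}

For small $k\ge 2$, the distance between two rows is concentrated. A small $M^{\ast}$ then forces the rows to cluster around a few fixed ones, and (\ref{efron}) can be improved within clusters. For large $k$ we use the next result, which says that the laws of $k$ rows at a time nearly determine the law of $M$.

\begin{lemma}
\label{L2}Let $\ell^{13}\le k\le p$ and $Q:=\sqrt{\ell /\ln k}$. Let $z$ satisfy Assumption \ref{A}, with $|z_{i,t}|\le 1/Q$ and $\sum_{t}\E z_{i,t}^{2}\le 15$ for each $i$. Let $z^{\circ}$ be an array in which any $k$ rows have the same law as in $z$. Then for all $u\ge 0$,
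\[
\PP \big(M(z)>u+39Q\big)\le \PP \big(M(z^{\circ})>u\big)+o(1),
\]
where the last term depends only on $p$ and vanishes as $p\rightarrow \infty$.
\end{lemma}

The lower bound comes from arrays whose rows are almost identical, apart from one randomly placed row of ones. The task is to hide that row exactly from any $k$ coordinates.

\begin{lemma}
\label{L3}Let $1\le n\le \log_{2}p$ if $k=1$, and $1\le n\le \ell /(20\ln (k\ell ))$ if $k\ge 2$. There is a symmetric $\pm 1$-valued array in which any $k$ coordinates form an iid sequence, $\PP (M=n)\ge 1/2$, and $\Vert M^{\ast}\Vert_{q}\le C\sqrt{qn}$ for all $q\ge 1$.
\end{lemma}

\subsection{Gaussian approximation}

The arrays in Lemma \ref{L3} have few observations. For large $n$ one may hope to bypass symmetrization, as Hill (2025a) does, by controlling
\[
\rho_{n}:=\sup_{u\ge 0}\Big|\PP (M/\sqrt{n}\le u)-\PP \big(\max_{i}|Z_{i}|\le u\big)\Big|,
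\]
where $Z$ is centered Gaussian with the covariance matrix of $[S_{i}/\sqrt{n}]_{i=1}^{p}$.

\begin{proposition}
\label{P3}There is $c>0$ such that, for all large $p$ and every $n\ge 1$, some array has the following properties. Any $\lfloor (\ln p)^{c}\rfloor$ coordinates form an iid sequence of centered Gaussian vectors with unit variances, and $\rho_{n}\ge 1-(\ln p)^{-c}$.
\end{proposition}

\begin{remark}
Hill (2025a, Sections 3.1 and 3.2) uses the bound $\rho_{n}=O((\ln p)^{7/6}/n^{1/9})$ of Chang et al.\ (2024, Theorem 1) under geometric decay of the pairwise coefficients $\alpha_{i,j,n}(m)$. That theorem assumes mixing of the whole vector. Proposition \ref{P3} with $p=n$ shows that the pairwise coefficients cannot be substituted, even if they are zero.
\end{remark}

\section{Examples\label{sec:ex}}

Both examples split a dependent array into two arrays that satisfy Assumption \ref{A}.

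\subsection{Sample autocovariances}

Let $x_{i,t}:=e_{t}e_{t-i}$, where $\{e_{t}\}_{t\in \mathbb{Z}}$ are independent with zero means. Then $\max_{i}|\bar{x}_{i,n}|$ is the largest of $p$ absolute sample autocovariances. The dependence range of the vectors $x_{t}$ is $p$, which may exceed $n$.

In row $i$, color the time $t$ by the parity of $\lfloor t/i\rfloor$. The pairs $\{t,t-i\}$ are disjoint as $t$ runs over one color, so the corresponding entries are independent. The coloring changes with $i$, which is harmless when $k=1$. Keeping one color at a time and setting the other entries to zero, Proposition \ref{P1} gives (\ref{nem}) with the extra factor $\{2+q/\ln (2p)\}^{q}$, for all $p$ and $n$.

\subsection{Finite dependence range, block multipliers}

Suppose any $k$ coordinates form a zero mean $m$-dependent sequence. Divide the sample into consecutive blocks of length $b_{n}\ge m$, and let $\mathcal{S}_{n,l}(i)$ be the sum of row $i$ over block $l$. The odd numbered block sums satisfy Assumption \ref{A}, and so do the even numbered ones. By Jensen's inequality, deleting terms does not increase the norm of a Rademacher sum. Hence Proposition \ref{P2} yields
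\[
\Big\Vert \max_{i}|\bar{x}_{i,n}|\Big\Vert_{q}\le C\Lambda (p,k)\Big\Vert \max_{i}\Big|\frac{1}{n}\sum_{l}\varepsilon_{l}\mathcal{S}_{n,l}(i)\Big|\Big\Vert_{q}.
\]
No block length improves the order of the constant uniformly in $n$. To see this, put one column of the array in Lemma \ref{L3} in each block, and zeros elsewhere. In contrast, Proposition \ref{P1} gives, already for $k=1$,
\[
\E\max_{i}|\bar{x}_{i,n}|^{q}\le \Big(2+\frac{q}{\ln (2p)}\Big)^{q}\Big(\frac{8\ln (2p)}{n}\Big)^{q/2}\E\Big(\max_{i}\frac{1}{n}\sum_{l}\mathcal{S}_{n,l}^{2}(i)\Big)^{q/2}.
\]
This is a blocked bound of the kind sought by Hill (2025a), with no truncation and no Kolmogorov remainder.

\section{Conclusion\label{sec:conc}}

Serial independence of each coordinate is enough for Nemirovski's inequality. Symmetrization with a constant free of $p$ requires joint control of a power of $p$ coordinates, and any power suffices. Formula (\ref{Lam}) gives the order of the loss for all smaller $k$. The Gaussian approximation also needs more than any fixed number of coordinates. We have not determined the leading constant in $\mathcal{K}_{q}(p,k)$ or the best exponent in Proposition \ref{P3}. Our counterexamples apply under any mixing rate, while the upper bounds are proved only for a finite dependence range.

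\section{Appendix: technical proofs}

We use three facts about Rademacher sums. For a finite set $T\subset \mathbb{R}^{n}$, let $X_{T}:=\max_{a\in T}|\sum_{t}\varepsilon_{t}a_{t}|$ and $r(T):=\E X_{T}$.
\begin{itemize}
\item[(R1)] $\Vert X_{T}\Vert_{2}\le \sqrt{2}\,r(T)$ (Lata\l a and Oleszkiewicz 1994). Hence $\PP (X_{T}\ge r(T)/2)\ge 1/8$ by the Paley--Zygmund inequality.
\item[(R2)] Applying a $1$-Lipschitz function that vanishes at zero to all entries multiplies $r(T)$ by at most $2$ (Ledoux and Talagrand 1991, Theorem 4.12).
\item[(R3)] If the points of $T$ have entries bounded by $b$ and mutual Euclidean distances at least $a$, then $r(T)\ge c\min \{a\sqrt{\ln |T|},\,a^{2}/b\}$ (Talagrand 2021, Section 6.4).
\end{itemize}

\noindent \textbf{Proof of Proposition \ref{P2}.}

\noindent \textbf{Claim (a).} Let $x$ be symmetric and put $\pi :=\PP (M^{\ast}>u)$. If $\pi >1/100$, then (\ref{tail}) is trivial.

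Suppose $\pi \le 1/p$. L\'evy's inequality, applied given $x$, shows that $\PP (\max_{i,t}|x_{i,t}|>u)\le 2\pi$. Next use the Hoffmann-J\o rgensen argument in row $i$: stop the partial sums when they first exceed $u$ in absolute value. If $|S_{i}|>3u$ and all entries of the row are bounded by $u$, the remaining sum also exceeds $u$ in absolute value. Independence and L\'evy's inequality give
\[
\PP \big(|S_{i}|>3u,\ \max_{t}|x_{i,t}|\le u\big)\le 4\,\PP (|S_{i}|>u)^{2}\le 4\pi^{2}.
\]
Thus $\PP (M>3u)\le 2\pi +4p\pi^{2}\le 6\pi$. This suffices because $\Lambda^{2}\ge 1/2$.

Suppose $1/p<\pi \le 1/100$. We pass to maxima of independent copies, as in de la Pe\~na et al.\ (1994). Stack $m:=\lfloor 1/(100\pi )\rfloor \le p$ independent copies of $x$ into a symmetric array with $mp$ rows. Its symmetrized maximum exceeds $u$ with probability at most $m\pi \le 1/100$. Since $\Lambda (mp,k)\le \sqrt{2}\Lambda (p,k)$, Lemma \ref{L1} gives
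\[
\big\{1-\PP (M>C\Lambda (p,k)u)\big\}^{m}\ge 1/2.
\]
The probability is therefore at most $1/m\le 200\pi$.

This proves (\ref{tail}). Integrate it against $qu^{q-1}du$ and use (\ref{red}) to bound $\mathcal{K}_{q}$.

\medskip \noindent \textbf{Claim (b).} Use Lemma \ref{L3} with the largest admissible $n$, which is at least $c\Lambda^{2}$. If there is none, then $\Lambda^{2}<20$, and a single Rademacher observation repeated in all rows gives $\mathcal{K}_{q}\ge 1$. \hfill $\square$

\bigskip \noindent \textbf{Proof of Lemma \ref{L1}.} Let $\mathcal{G}:=\{\E[M^{\ast}\mid x]\le 2\}$. By (R1), $\PP (\mathcal{G})\ge 0.92$, and $V\le 3$ on $\mathcal{G}$. By (\ref{efron}),
\[
\PP \big(M>3\sqrt{2\ln (20p)},\ \mathcal{G}\big)\le 0.1.
\]
This settles $k=1$, and also all $k$ when $p$ is bounded. So let $k\ge 2$ and let $p$ be large.

For $b>0$, let $z_{i,t}$ be $x_{i,t}$ clipped to $[-b,b]$. The array $z$ is symmetric. Since $|x_{i,t}-z_{i,t}|\le x_{i,t}^{2}/b$,
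\begin{equation}
\max_{i}\sum_{t}|x_{i,t}-z_{i,t}|\le 9/b\quad \text{on }\mathcal{G}.  \label{clip}
\end{equation}

\noindent \textbf{Step 1 ($2\le k<\ell^{13}$).} Take $b:=\ell^{-1/4}$ and $\delta :=\ell^{-1/16}$, and define $d^{2}(i,j):=\sum_{t}\E(z_{i,t}-z_{j,t})^{2}$. If $d(i,j)\ge \delta$, the Chernoff bound for independent variables in $[0,4b^{2}]$ gives
\[
\PP \Big(\sum_{t}(z_{i,t}-z_{j,t})^{2}\le \delta^{2}/2\Big)\le \exp \{-\delta^{2}/(32b^{2})\}=\exp \{-\ell^{3/8}/32\}.
\]
Suppose $m:=\lceil \exp \ell^{1/4}\rceil$ coordinates were at mutual $d$-distances at least $\delta$. By a union bound, there would be an outcome in $\mathcal{G}$ for which these rows of $z$ are $\delta /2$-separated. Then (R2) and (R3) would give $4\ge c\ell^{1/16}$, which is false for large $p$. A maximal separated set $J$ therefore has fewer than $m$ elements, and each $i$ has some $j(i)\in J$ with $d(i,j(i))<\delta$. By (\ref{efron}), on $\mathcal{G}$ and outside an event of probability $0.1$,
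\begin{equation}
\max_{j\in J}|S_{j}(z)|\le 3\sqrt{2\ln (20m)}\le C\ell^{1/8}.  \label{cent}
\end{equation}

Put $y_{i,t}:=z_{i,t}-z_{j(i),t}$. These variables are symmetric, and independent over $t$. For $\eta >0$ and real $v$,
\[
e^{-\eta v^{2}}\cosh v\le 1+e^{1/\eta}v^{2}.
\]
Indeed, the left side is at most $1$ if $|v|\ge 1/\eta$, and otherwise we use $\cosh v\le 1+v^{2}e^{|v|}$. Consequently, for $\lambda >0$,
\[
\E\exp \big\{\pm \lambda S_{i}(y)-\eta \lambda^{2}V_{i}^{2}(y)\big\}\le \exp \{e^{1/\eta}\lambda^{2}\delta^{2}\}.
\]
Choose $\eta :=16/\ln \ell$ and $\lambda :=\sqrt{\ell /\eta}$. Then $e^{1/\eta}\delta^{2}=e^{-1/\eta}\le \eta$. Also $V(y)\le 6$ on $\mathcal{G}$. By Markov's inequality, on $\mathcal{G}$ and outside a second event of probability $0.1$,
\[
M(y)\le 37\eta \lambda +\ln (20p)/\lambda \le C\sqrt{\ell /\ln \ell}.
\]
With (\ref{clip}) and (\ref{cent}), this shows that $M\le C\sqrt{\ell /\ln \ell}$ with probability at least $0.72$. In the present range $\Lambda^{2}\ge \ell /(14\ln \ell )$.

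\medskip \noindent \textbf{Step 2 ($k\ge \ell^{13}$).} Let $Q:=\sqrt{\ell /\ln k}$, so that $1\le Q\le 2\Lambda$, and take $b:=1/Q$. The variance of $V_{i}^{2}(z)$ is at most its mean $\sigma_{i}^{2}$. If $\sigma_{i}^{2}>15$, Chebyshev's inequality would give $\PP (V_{i}^{2}(z)\le 9)\le 15/36$, contradicting $\PP (\mathcal{G})\ge 0.92$. So Lemma \ref{L2} applies to $z$ and $z^{\circ}:=[\varepsilon_{t}z_{i,t}]$.

By (\ref{clip}), $\PP (M(z^{\circ})>10Q)\le 0.09$. Hence $\PP (M(z)>49Q)\le 0.09+o(1)$. Using (\ref{clip}) again, $\PP (M>58Q)\le 0.17+o(1)$. \hfill $\square$

\bigskip \noindent \textbf{Proof of Lemma \ref{L2}.} Let $p$ be large. Put $\kappa :=k^{1/13}$ and $\beta :=Q\ln \kappa$. Then $\beta \le \ell \le \kappa$ and $3\ell /\beta =39Q$. Define
\[
\psi (s):=p^{-2}\exp \big(\min \{\beta (|s|-u)_{+},\,3\ell \}\big),\qquad w:=1+\sum_{i}\psi (S_{i}),\qquad F:=1/w,
\]
where $w$ and $F$ are regarded as functions of an array. The function $\ln \psi$ is $\beta$-Lipschitz, and $1\le w\le 2p^{2}$. We have $F\ge 1-1/p$ when $M\le u$, and $F\le 1/p$ when $M>u+39Q$. It therefore suffices to prove $\E F(z)-\E F(z^{\circ})=o(1)$.

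Let $\mu$ be the law of an array with independent columns, where column $t$ is distributed as $z_{t}$. Any $k$ rows have the same law under $\mu$ as in $z$ and $z^{\circ}$. We will construct a finite sum $R$ of bounded functions, each involving at most $k/2-1$ rows, such that
\begin{equation}
\E_{\mu}(wR-1)^{2}=o(1).  \label{inv}
\end{equation}
Both $R$ and $(wR-1)^{2}$ are then sums of functions of at most $k$ rows, so their means are the same under all three laws. Since $|F-R|\le |wR-1|$ pointwise, $\E F(z)$ and $\E F(z^{\circ})$ both equal $\E_{\mu}R+o(1)$. In the remaining steps the array has law $\mu$.

\medskip \noindent \textbf{Step 1 (smoothing).} Resample each column independently with probability $\vartheta :=\kappa^{-8}$. Denote the new values by primes, and expectation over the resampling by $\E'$. Put $TF:=\E'F'$ and $\Delta_{i}:=S_{i}'-S_{i}$.

The ratio $w'/w$ is an average of $1$ and the ratios $\psi (S_{i}')/\psi (S_{i})$, with weights $1/w$ and $\psi (S_{i})/w$. Bound $w/w'$ from above by Jensen's inequality, and from below by $2-w'/w$. The weights do not depend on the resampling, so
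\[
|wTF-1|\le \max_{i}\E'\big(e^{\beta |\Delta_{i}|}-1\big)\le \max_{i}\big\{2(\E'\cosh (2\beta \Delta_{i})-1)\big\}^{1/2}.
\]
Use $e^{v}\le 1+v+v^{2}e^{|v|}/2$ for each column, and note that $e^{4\beta /Q}=\kappa^{4}$. This gives
\[
\ln \E'e^{\pm 2\beta \Delta_{i}}\le \vartheta \big\{2\beta |S_{i}|+2\beta^{2}\kappa^{4}(V_{i}^{2}+15)\big\}.
\]
The right side is at most $C/\kappa$ on the event $\{M\le 7\ell ,\ V^{2}\le 7\ell \}$. Because $\E e^{\pm S_{i}}\le e^{15}$ and $\E e^{V_{i}^{2}}\le e^{30}$, the complement has probability at most $Cp^{-6}$. There we use $|wTF-1|\le 2p^{2}$. Altogether,
\begin{equation}
\E(wTF-1)^{2}\le C/\kappa +C/p^{2}.  \label{sm}
\end{equation}

\noindent \textbf{Step 2 (few columns).} Let $F=\sum_{A\subset \{1,\dots ,n\}}F_{A}$ be the Hoeffding decomposition with respect to the columns. Then $TF=\sum_{A}(1-\vartheta )^{|A|}F_{A}$. Let $T_{d}$ retain only the terms with $|A|\le d:=\lceil 3\ell /\vartheta \rceil \le 4\kappa^{9}$. The operator $T_{d}$ is a contraction of $\mathcal{L}_{2}(\mu )$, and orthogonality gives $\Vert TF-T_{d}F\Vert_{2}\le p^{-3}$.

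\medskip \noindent \textbf{Step 3 (few rows in each column).} Put $D:=\lceil 4\ell \kappa^{2}\rceil \le 5\kappa^{3}$. Let $\mathcal{H}_{t}$ be the $\mathcal{L}_{2}$-closed span of the bounded functions of at most $D$ entries of $z_{t}$. Let $\Pi_{t}$ be the orthogonal projection onto $\mathcal{H}_{t}$, acting on column $t$ with the other columns fixed.

Let $w_{t}$ be the value of $w$ when column $t$ is set to zero, and put $v:=w/w_{t}$. Then $|\ln v|\le \beta \max_{i}|z_{i,t}|\le \ln \kappa$. With the other columns fixed, $v$ is a sum of functions of single entries of $z_{t}$. The expression
\[
P(v):=\frac{1-(1-v)(1-v/\kappa )^{D}}{v}
\]
is a polynomial of degree $D$, so $P(v)/w_{t}$ belongs to $\mathcal{H}_{t}$. Moreover,
\[
|F-P(v)/w_{t}|\le |1/v-1|\,e^{-D/\kappa^{2}}\le \kappa^{2}p^{-4}\max_{i}|z_{i,t}|.
\]
The projections commute, so their product $\Pi$ satisfies
\[
\Vert F-\Pi F\Vert_{2}^{2}\le \sum_{t}\Vert F-\Pi_{t}F\Vert_{2}^{2}\le \kappa^{4}p^{-8}\sum_{i,t}\E z_{i,t}^{2}\le 15\kappa^{4}p^{-7}\le p^{-6}.
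\]

Each $\mathcal{H}_{t}$ contains the constants. Hence $T_{d}\Pi F$ is a sum of elements of the tensor products $\bigotimes_{t\in A}\mathcal{H}_{t}$ with $|A|\le d$. It lies within $p^{-3}$ of a finite sum $R$ of bounded functions, each involving at most $dD\le 20\kappa^{12}\le k/2-1$ rows. Then $\Vert R-TF\Vert_{2}\le 3p^{-3}$. Combine this with $w\le 2p^{2}$ and (\ref{sm}) to obtain (\ref{inv}). \hfill $\square$

\bigskip \noindent \textbf{Proof of Lemma \ref{L3}.} Write $\mathbf{1}$ for the row of ones. Suppose first that $k=1$, and let $U$ be the uniform law on $\{\pm 1\}^{n}$. Since $p\ge 2^{n}$, we may draw $v$ from the probability law $(pU-\delta_{\mathbf{1}})/(p-1)$. Set one uniformly chosen row equal to $\mathbf{1}$ and all others equal to $v$. Each row has law $U$, and $M=n$. There are at most two distinct rows, so Khintchine's inequality bounds $M^{\ast}$.

Now let $k\ge 2$ and $m:=k+1$. The hypothesis gives $(k\ell )^{20n}\le p$, and in particular $\ell \ge 100$. Choose a prime $p_{0}\in [p/2,p]$. We construct $p_{0}$ rows, and repeat one of them to reach $p$.

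\medskip \noindent \textbf{Step 1 (latent probabilities).} Let $\tau_{j}:=j^{2}/m^{2}$ for $1\le j\le m$. Square nodes are used in a similar way by \v{S}palek (2008). By Lagrange interpolation, every polynomial $g$ of degree at most $k$ satisfies $g(0)=\sum_{j}c_{j}g(\tau_{j})$, where
\[
|c_{j}|=\prod_{l\ne j}\frac{l^{2}}{|l^{2}-j^{2}|}=\frac{2(m!)^{2}}{(m-j)!\,(m+j)!}\le 2.
\]
Let $\theta_{1},\dots ,\theta_{n}$ be iid with law
\[
\pi :=\frac{1-1/n}{2}(\delta_{0}+\delta_{1})+\frac{1}{2mn}\sum_{j=1}^{m}(\delta_{\tau_{j}}+\delta_{1-\tau_{j}}).
\]
Let $h$ be the density of the signed measure $\pi +\pi \{0\}(\sum_{j}c_{j}\delta_{\tau_{j}}-\delta_{0})$ with respect to $\pi$. Then $h(0)=0$ and $|h|\le 3mn$. With $H(\theta ):=\prod_{t}h(\theta_{t})$, we have
\begin{equation}
\E[H(\theta )g(\theta )]=\E g(\theta )  \label{match}
\end{equation}
for every polynomial $g$ of degree at most $k$ in each variable.

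Let $\mu_{\theta}$ be the law of a row of independent signs, where sign $t$ is $+1$ with probability $\theta_{t}$. Put $a_{\theta}:=\mu_{\theta}\{\mathbf{1}\}=\prod_{t}\theta_{t}$. If $H(\theta )\ne 0$, then $a_{\theta}\ge m^{-2n}$.

\medskip \noindent \textbf{Step 2 (balanced rows).} We next construct a law $P_{\theta}$ on arrays such that any $m$ rows are iid with law $\mu_{\theta}$, and the number $N$ of rows equal to $\mathbf{1}$ satisfies
\begin{equation}
|N-p_{0}a_{\theta}|\le 2\sqrt{mp_{0}\ell}\quad \text{almost surely}.  \label{bal}
\end{equation}
Index the rows by the integers modulo $p_{0}$. For a polynomial $f$ of degree at most $k$ over this field and shifts $b_{i}$, put $y_{i}:=f(i)+b_{i}\in \{0,\dots ,p_{0}-1\}$. There are shifts for which
\[
\big|\#\{i:y_{i}<r\}-r\big|\le \sqrt{mp_{0}\ell}\quad \text{for all }f\text{ and all }r\in \{1,\dots ,p_{0}\}.
\]
Indeed, by Hoeffding's inequality, independent uniform shifts fail with probability at most $2p_{0}^{m+1}p^{-2m}<1$.

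Fix such shifts and draw $f$ uniformly. Any $m$ of the $y_{i}$ are then independent and uniform, as in Joffe (1974). Let $\xi_{i}$ be iid uniform on $[0,1)$. Generate row $i$ from $(y_{i}+\xi_{i})/p_{0}$ by a map that carries the uniform law to $\mu_{\theta}$ and takes the value $\mathbf{1}$ exactly on $[0,a_{\theta})$. This gives (\ref{bal}).

\medskip \noindent \textbf{Step 3 (hiding a row).} Let $Q_{\theta}$ be the law obtained from $P_{\theta}$ by overwriting a uniformly chosen row with $\mathbf{1}$. Given $\theta$, draw the array from
\[
\nu_{\theta}:=\frac{1}{2}Q_{\theta}+\frac{1}{2}\Big\{1+H(\theta )\Big(1-\frac{N}{p_{0}a_{\theta}}\Big)\Big\}P_{\theta},
\]
where the term with $H(\theta )$ is omitted if $H(\theta )=0$. This measure has mass one. It is nonnegative, because
\[
|H(\theta )|\,\Big|1-\frac{N}{p_{0}a_{\theta}}\Big|\le (3m^{3}n)^{n}\cdot 2\sqrt{m\ell /p_{0}}\le (k\ell )^{5n}/\sqrt{p_{0}}\le 1.
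\]

Fix $k$ rows and denote their marginal laws by bars. The measure $NP_{\theta}/(p_{0}a_{\theta})$ is the average over $i$ of $P_{\theta}$ conditioned on row $i$ being $\mathbf{1}$. Since any $k+1$ rows are independent, its marginal is $\bar{Q}_{\theta}$. Thus
\[
2\bar{\nu}_{\theta}=\bar{Q}_{\theta}+\bar{P}_{\theta}+H(\theta )(\bar{P}_{\theta}-\bar{Q}_{\theta}).
\]
The point masses of $\bar{P}_{\theta}$ and $\bar{Q}_{\theta}$ are polynomials of degree at most $k$ in each $\theta_{t}$. By (\ref{match}), $\E\bar{\nu}_{\theta}=\E\bar{P}_{\theta}=\E\mu_{\theta}^{\otimes k}$. Under this law the columns are iid. They are symmetric because $\pi$ is symmetric about $1/2$.

The component $Q_{\theta}$ gives $\PP (M=n)\ge 1/2$. At a time with $\theta_{t}\in \{0,1\}$, every row except the overwritten one has the entry $2\theta_{t}-1$. Let $B$ count the remaining times. Then
\[
M^{\ast}\le \Big|\sum_{t}\varepsilon_{t}\Big|+\Big|\sum_{t:\theta_{t}\in \{0,1\}}\varepsilon_{t}(2\theta_{t}-1)\Big|+B.
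\]
The variable $B$ is binomial with mean at most one, so $\Vert B\Vert_{q}\le \min \{n,Cq\}\le C\sqrt{qn}$. Khintchine's inequality handles the other two terms. \hfill $\square$

\bigskip \noindent \textbf{Proof of Proposition \ref{P3}.} We need two facts about normal extremes. The maximum of $B$ iid standard normals, under its usual affine normalization $L_{B}$, converges to the standard Gumbel law with all moments (Pickands 1968). For iid bivariate normals with a fixed correlation below one, the two normalized maxima are asymptotically independent (Sibuya 1960).

Let $\Gamma_{1},\Gamma_{2}$ be iid standard Gumbel variables, and put $\varphi (v):=\exp (-e^{-v})-1/2$. Then $\E\varphi (\Gamma_{1})=0$, and
\[
\E[\varphi (\Gamma_{1})\varphi (\Gamma_{2})(\Gamma_{1}\vee \Gamma_{2})]=-\int_{\mathbb{R}}\big(\E[\varphi (\Gamma_{1});\,\Gamma_{1}\le v]\big)^{2}dv<0.
\]
Let $W_{\infty}$ be $\Gamma_{1}\vee \Gamma_{2}$ standardized to mean zero and variance one. This is again of Gumbel type, so $\E W_{\infty}^{4}=27/5$. Define
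\[
\delta :=-\tfrac{1}{8}\,\E[\varphi (\Gamma_{1})\varphi (\Gamma_{2})W_{\infty}]\in (0,1/32].
\]

Let $Y$ be a centered Gaussian vector with unit variances, let $W$ be the standardization of $\max_{i}Y_{i}$, and let $s$ be a fair random sign. We call $(Y,s)$ a \emph{$k$-pair} if
\[
s\text{ is independent of }Y_{I}\text{ whenever }|I|\le k,\qquad \E[sW]=\delta ,\qquad \E W^{4}\le 6.
\]
It is enough to achieve $\E[sW]\ge \delta$, since $s$ can be multiplied by an independent biased sign. Thus a standard normal variable and its sign yield a $0$-pair. Steps 1 and 2 find universal integers $B,m\ge 2$ such that a $k$-pair in dimension $d$ yields a $(2k+1)$-pair in dimension $2Bd^{m}$.

\medskip \noindent \textbf{Step 1 (amplification).} Take iid copies $(Y^{aj},s_{aj},W_{aj})$ of a $k$-pair, for $a\le B$ and $j\le m$. Let $Y'$ be the Gaussian vector with coordinates $m^{-1/2}\sum_{j}Y_{i_{j}}^{aj}$, indexed by $(a,i_{1},\dots ,i_{m})$. Its maximum is an increasing affine function of
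\[
T:=L_{B}\Big(\max_{a}m^{-1/2}\sum_{j}W_{aj}\Big).
\]
We claim that for large $B$, and then large $m$, both chosen independently of the pair, there is a variable $\Psi$ with
\begin{equation}
|\Psi |\le 2,\qquad \E[\Psi \mid Y_{I}']=0\text{ for }|I|\le k,\qquad \Vert \Psi -\varphi (T)\Vert_{2}\le \delta /2.  \label{psi}
\end{equation}

Mollify $y\mapsto \varphi (L_{B}(\max_{a}y_{a}))$ to obtain a function $\Phi$ on $\mathbb{R}^{B}$ that is uniformly within $\delta /8$ of it, is bounded by $1/2$, and has bounded derivatives of all orders. For $G,H\in \mathbb{R}^{B}$ and $\xi \sim N(0,I_{B})$, define
\begin{align*}
f(G,H)&:=\Phi (G+\delta H)-\E\Phi (G+\delta \xi ),\\
g_{a}(G,H)&:=\int_{0}^{1}\E\,(\partial_{H_{a}}f)\big(G,\,rH+\sqrt{1-r^{2}}\,\xi \big)\,dr.
\end{align*}
Then $|f|\le 1$, and the $g_{a}$ are bounded with bounded derivatives. They are the Ornstein--Uhlenbeck solution of Stein's equation $\sum_{a}(H_{a}g_{a}-\partial_{H_{a}}g_{a})=f$. Choose a Lipschitz function $\chi :\mathbb{R}^{B}\rightarrow [0,1]$ with $\chi (0)=1$, whose support is so small that $|\sum_{a}U_{a}\partial_{G_{a}}g_{a}|\le 1/2$ whenever $\chi (U)\ne 0$.

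Let $v_{aj}$ be $W_{aj}-\delta s_{aj}$ clipped to $[-m^{1/5},m^{1/5}]$, and set
\[
G_{a}:=m^{-1/2}\sum_{j}v_{aj},\qquad H_{a}:=m^{-1/2}\sum_{j}s_{aj},\qquad U_{a}:=m^{-1}\sum_{j}s_{aj}v_{aj}.
\]
Define
\[
\Psi :=m^{-1/2}\sum_{a,j}s_{aj}\,\big[g_{a}(G,H)\chi (U)\big]^{(aj)},
\]
where the superscript means that copy $(a,j)$ is left out of the three sums. Any $k$ coordinates of $Y'$ involve at most $k$ coordinates of $Y^{aj}$. So $s_{aj}$ is independent of those coordinates of $Y'$ and the bracket jointly. This proves the second part of (\ref{psi}).

Leaving out one copy changes $(G,H)$ by $O(m^{-3/10})$ and $U$ by $O(m^{-4/5})$. Taylor's formula and $s_{aj}^{2}=1$ therefore give, uniformly over outcomes and pairs,
\[
\Psi =\chi (U)\Big\{f(G,H)-\sum_{a}U_{a}\partial_{G_{a}}g_{a}(G,H)\Big\}+O(m^{-1/10}).
\]
Hence $|\Psi |\le 2$ for large $m$.

Now let $m\rightarrow \infty$ along an arbitrary sequence of pairs. By the fourth moment bound, clipping changes $G_{a}$ by $O(m^{-1/10})$ in $\mathcal{L}_{1}$. Since $\E[s(W-\delta s)]=0$, we have $U\rightarrow 0$ in probability. By Lyapunov's theorem, $(G,H)$ converges in law to a pair of independent vectors $G_{\infty}\sim N(0,(1-\delta^{2})I_{B})$ and $\xi$. All the functions involved are bounded, so
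\[
\limsup_{m}\Vert \Psi -\varphi (T)\Vert_{2}\le \delta /4+\big\Vert \E\big[\varphi \big(L_{B}(\max_{a}(G_{\infty}+\delta \xi )_{a})\big)\mid G_{\infty}\big]\big\Vert_{2}.
\]
The square of the last term is $\E[\varphi (\tilde{T})\varphi (\tilde{T}')]$, where $\tilde{T},\tilde{T}'$ are the normalized maxima of $B$ iid bivariate normals with correlation $1-\delta^{2}$. It tends to zero as $B\rightarrow \infty$. Since the sequence of pairs was arbitrary, (\ref{psi}) holds uniformly.

\medskip \noindent \textbf{Step 2 (doubling).} Take two independent copies $(Y_{1}',\Psi_{1},T_{1})$ and $(Y_{2}',\Psi_{2},T_{2})$. Put $Y'':=(Y_{1}',Y_{2}')$, and let $s''$ be a sign with conditional mean $-\Psi_{1}\Psi_{2}/4$. Among any $2k+1$ coordinates of $Y''$, one of the copies supplies at most $k$. By (\ref{psi}), $s''$ is fair and independent of these coordinates.

The standardized maximum $W''$ of $Y''$ is the standardization of $T_{1}\vee T_{2}$. The sums $m^{-1/2}\sum_{j}W_{aj}$ are asymptotically standard normal and their fourth moments tend to $3$, so their fourth powers are uniformly integrable. Hence, as $m\rightarrow \infty$ and then $B\rightarrow \infty$, $(T_{1},T_{2})$ converges to $(\Gamma_{1},\Gamma_{2})$ in law and with four moments. We may therefore fix $B$ and $m$ such that, for every pair, (\ref{psi}) holds and
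\[
\E(W'')^{4}\le 6,\qquad -\E[\varphi (T_{1})\varphi (T_{2})W'']\ge 6\delta .
\]
By (\ref{psi}), $\Vert \Psi_{1}\Psi_{2}-\varphi (T_{1})\varphi (T_{2})\Vert_{2}\le 2\delta$. Thus $\E[s''W'']\ge \delta$, as required.

\medskip \noindent \textbf{Step 3 (the array).} After $j$ rounds we have a $(2^{j}-1)$-pair $(Y,s)$ in a dimension $d$ with $\ln d\le m^{j}\ln (2B)$. Put $N:=2^{j}$. From $N$ independent copies of $Y$, form the Gaussian vector $Z$ with the $d^{N}$ coordinates $N^{-1/2}\sum_{l=1}^{N}Y_{i_{l}}^{l}$. Form $X$ in the same way from the conditional law of $Y$ given $s=1$. Any $N-1$ coordinates have the same law in $X$ and in $Z$.

Standardize both maxima by the mean and variance of $\max_{i}Z_{i}$. Since $\E[W\mid s=1]=\delta$ and $\E[W^{2}\mid s=1]\le 2$, the standardized maximum of $X$ has mean $\delta \sqrt{N}$ and variance at most $2$. Let $u>0$ be the level with standardized value $\delta \sqrt{N}/2$. Chebyshev's inequality and the symmetry of $Z$ give
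\[
\PP \big(\max_{i}|Z_{i}|>u\big)\le \frac{8}{\delta^{2}N},\qquad \PP \big(\max_{i}|X_{i}|\le u\big)\le \frac{8}{\delta^{2}N}.
\]

Let $\zeta_{1},\dots ,\zeta_{n}$ be iid copies of $Z$, independent of $X$, with average $\bar{\zeta}$. Set $x_{t}:=X/\sqrt{n}+\zeta_{t}-\bar{\zeta}$. A Gaussian sample mean is independent of the residuals, so any $N-1$ coordinates of $\{x_{t}\}$ form an iid Gaussian sequence. Also $n^{-1/2}\sum_{t}x_{t}=X$, which has the covariance matrix of $Z$ when $j\ge 2$. Hence $\rho_{n}\ge 1-16/(\delta^{2}N)$.

Given $p$, take the largest $j$ with $(2m)^{j}\ln (2B)\le \ln p$, and repeat a coordinate to reach dimension $p$. The proposition follows for any positive $c<1/\log_{2}(2m)$. \hfill $\square$

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Bazzi, L.M.J., 2009. Polylogarithmic independence can fool DNF formulas. \emph{SIAM J. Comput.} 38, 2220--2272.

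Benjamini, I., Gurel-Gurevich, O., Peled, R., 2012. On $k$-wise independent distributions and Boolean functions. arXiv:1201.3261.

B\"uhlmann, P., van de Geer, S., 2011. \emph{Statistics for High-Dimensional Data}. Springer.

Chang, J., Chen, X., Wu, M., 2024. Central limit theorems for high dimensional dependent data. \emph{Bernoulli} 30, 712--742.

Chernozhukov, V., Chetverikov, D., Kato, K., 2013. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.} 41, 2786--2819.

Chernozhukov, V., Chetverikov, D., Kato, K., Koike, Y., 2026. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

de la Pe\~na, V.H., Montgomery-Smith, S.J., Szulga, J., 1994. Contraction and decoupling inequalities for multilinear forms and $U$-statistics. \emph{Ann. Probab.} 22, 1745--1765.

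D\"umbgen, L., van de Geer, S., Veraar, M., Wellner, J., 2010. Nemirovski's inequalities revisited. \emph{Amer. Math. Monthly} 117, 138--160.

Efron, B., 1969. Student's $t$-test under symmetry conditions. \emph{J. Amer. Statist. Assoc.} 64, 1278--1302.

Hill, J.B., 2025a. $\mathcal{L}_{q}$-maximal inequality for high dimensional means under dependence. arXiv:2505.17800.

Hill, J.B., 2025b. Symmetrization for high dimensional dependent random variables. Preprint.

Joffe, A., 1974. On a set of almost deterministic $k$-independent random variables. \emph{Ann. Probab.} 2, 161--162.

Klivans, A.R., Stavropoulos, K., Vasilyan, A., 2026. Sandwiching polynomials for geometric concepts with low intrinsic dimension. arXiv:2602.24178.

Lata\l a, R., Oleszkiewicz, K., 1994. On the best constant in the Khinchin--Kahane inequality. \emph{Studia Math.} 109, 101--104.

Ledoux, M., Talagrand, M., 1991. \emph{Probability in Banach Spaces}. Springer.

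Linial, N., Nisan, N., 1990. Approximate inclusion-exclusion. \emph{Combinatorica} 10, 349--365.

Nemirovski, A., 2000. Topics in non-parametric statistics. In \emph{Lectures on Probability Theory and Statistics}, Lecture Notes in Math.\ 1738. Springer.

Pickands, J., 1968. Moment convergence of sample extremes. \emph{Ann. Math. Statist.} 39, 881--889.

Razborov, A., 2009. A simple proof of Bazzi's theorem. \emph{ACM Trans. Comput. Theory} 1, Article 3.

Sibuya, M., 1960. Bivariate extreme statistics, I. \emph{Ann. Inst. Statist. Math.} 11, 195--210.

\v{S}palek, R., 2008. A dual polynomial for OR. arXiv:0803.4516.

Talagrand, M., 2021. \emph{Upper and Lower Bounds for Stochastic Processes}, 2nd ed. Springer.

\endgroup
\end{document}
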